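\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact Freshness and Deadline Feasibility for Periodic Store-and-Forward Satellite Links: General Calendars and Long Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite that carries status updates and event reports must limit both stale slots and missed deadlines. An exact joint test was recently obtained for one status flow and one Poisson event class sharing one contact pair per period, when no event can wait for a second pair. We give an exact finite linear program for every periodic two-hop calendar, any finite numbers of periodic flows and Poisson classes, and all deadlines. Its size is exponential in general. For one flow and one class, in a contact-pair regime that contains the earlier one, we compress the backlog without loss. If a deadline spans $K$ periods, the age threshold spans $R$ periods, and a period carries $C$ packets, the program then has $O(RC^4K^{4J+4})$ variables, where $J=\min\{3R+1,\lceil K/R\rceil\}$. This is polynomial in $K$ for every fixed $R$. In the same regime with one flow, deadlines that allow only one contact pair admit a small program for any number of classes and a closed-form test for one class.
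\end{abstract}

\section{Introduction}

A satellite without a continuous ground connection collects packets during service contacts and releases them during later feeder contacts. Two kinds of traffic compete for these contacts. Status updates supersede one another and are judged by the age of information at the destination~\cite{yates}. Event reports are all distinct, and each must arrive by a deadline.

An operator who promises a stale-slot fraction and a deadline-miss fraction must know whether some scheduler keeps both promises. \c{C}{\i}t{\i}r~\cite[Theorem~2]{citir} answers this exactly for one status flow and one event class. That result assumes one-slot adjacent contacts, status generation synchronized with them, and a deadline of at most one period plus one slot. It leaves open general calendars, several contact pairs, and several flows or classes.

The short deadline matters because it empties the event queue in every period. Once events can wait, a status update sent now delays the whole backlog, and its cost depends on the remaining lifetimes of the waiting events. The number of such lifetime profiles grows exponentially with the deadline.

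Theorem~\ref{thm:general} settles the open cases with an exact finite program for all periodic calendars, flows, Poisson classes, and deadlines. Our main structural result, Theorem~\ref{thm:compact}, concerns one flow and one class in a contact-pair regime that contains that of~\cite{citir}. It allows every deadline, age threshold, and tolerance, and its program is polynomial in the deadline whenever the threshold spans a fixed number of periods. In the same regime, Theorem~\ref{thm:classes} handles many classes with short deadlines, and Corollary~\ref{cor:closed} replaces the program of~\cite{citir} by a formula.

\section{Related Work}

The closest work is~\cite{citir}, whose model and contracts we adopt. Our Lemma~\ref{lem:pair} adapts its two-case policy reduction, and our stale-slot accounting is the one used there. Sun et al.~\cite{sun} and Fountoulakis et al.~\cite{fountoulakis} combine average age with timely throughput on a single hop, with deadlines confined to a frame.

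Occupation-measure programs for constrained Markov decision processes are classical~\cite{altman}. Deng et al.~\cite{deng} use them for the timely-throughput region of general single-hop traffic, and Zhou et al.~\cite{zhou} use them for age-violation constraints. Theorem~\ref{thm:general} applies this method to two hops, unbounded arrivals, and intermittent observation. The method itself is not new.

Deadline profiles also serve as the state in stochastic speed scaling~\cite{gaujal}. Postponing recurrent work in favor of sporadic work is the idea behind slack stealing~\cite{lehoczky}, and our workload description is a Lindley recursion~\cite{lindley}. We know of no earlier counterpart to the compression in Lemma~\ref{lem:compress}.

\section{System Model and QoS Requirements}

\subsection{Calendar and Traffic}

Slots are indexed by $t\ge0$. In slot $t$ the satellite can collect $c_{\rm s}(t)$ packets and forward $c_{\rm f}(t)$ packets. These nonnegative integers have period $P$, and neither is identically zero. A \emph{service slot} has $c_{\rm s}(t)>0$. The calendars of~\cite{citir} have one window per link:
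\begin{equation}\label{eq:window}
\begin{aligned}
c_{\rm s}(t)&=c_{\rm s}\ind\{t\bmod P<S\},\\
c_{\rm f}(t)&=c_{\rm f}\ind\{(t-\phi)\bmod P<w\}.
\end{aligned}
\end{equation}
A packet collected in slot $t$ can be forwarded from slot $t+1$ on. A packet forwarded in slot $t$ is delivered at time $t+1$.

Flow $i\in\mathcal I$ generates an update at the times $o_i+kh_i$, $k\ge0$, where $0\le o_i<h_i$. Class $j\in\mathcal J$ generates a Poisson number of events of mean $\lambda_j>0$ in each slot, independently over slots and classes. An event succeeds if it is delivered within $D_j$ slots, and is removed otherwise. The sets $\mathcal I$ and $\mathcal J$ are finite, and all times are integers.

\subsection{Scheduling and Causality}

The packets kept onboard and those collected in a slot number at most $B$ in total. Queues start empty. Any node may discard packets, but none may copy them.

The satellite knows the parameters, its own contents, and past deliveries. It sees the packets pending at the sources, including new ones, only in service slots. A source bases its discards on its local history. Policies may randomize.

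\subsection{Freshness and Deadline Metrics}

The age $\Delta_i(t)$ is $t$ minus the newest timestamp of flow $i$ delivered by time $t$, with a fixed nonpositive initial timestamp. For integer thresholds $A_i\ge1$, let
\begin{align*}
V_i&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\{\Delta_i(t)>A_i\},\\
M_j&=\limsup_{T\to\infty}\frac{\E N_j^{\rm miss}(T)}{\lambda_jT}.
\end{align*}
Here $N_j^{\rm miss}(T)$ counts the class-$j$ events generated before $T$ that do not succeed. Given $\varepsilon_i,\eta_j\in[0,1)$, the contracts are \emph{feasible} if one policy has $V_i\le\varepsilon_i$ and $M_j\le\eta_j$ for all $i,j$.

\section{Traffic-Contact Feasibility for General Calendars}

\subsection{A Finite State}

Call a packet \emph{live} while its age is below $A_i$ (for an update) or $D_j$ (for an event). Forwarding any other packet helps no contract. A \emph{cohort} consists of the packets with a given flow or class and a given generation time. At most $\bar Z_j=D_j\max_tc_{\rm s}(t)$ events of a class-$j$ cohort can ever be collected, so we cap its size at $\bar Z_j$.

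The state $s\in\mathcal S$ at time $t$ records:
\begin{enumerate}
\item the phase $t\bmod L$, where $L$ is the least common multiple of $P$ and the $h_i$;
\item the clipped ages $\min\{\Delta_i(t),A_i+1\}$;
\item the number onboard from each live cohort;
\item for each live cohort generated by the latest service slot, its capped size minus the number already collected.
\end{enumerate}
Cohorts are indexed by age, so $\mathcal S$ is finite. An action $u$ gives the numbers collected, forwarded, and discarded onboard from each cohort. It must respect these counts, the two capacities, and $B$.

The transition law $p(s'\mid s,u)$ applies the action and advances the ages. If the next slot is a service slot, it also adds the live cohorts generated since the previous one, with independent capped Poisson sizes for events. Let $Y_j(u)$ be the number of class-$j$ events forwarded, and let $\omega_i(s)$ indicate that the clipped age of flow $i$ is $A_i+1$.

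\subsection{An Exact Linear Program}

\begin{theorem}[Exact Joint Feasibility in General]\label{thm:general}
For every periodic calendar and all flows, classes, thresholds, and deadlines, the contracts are feasible if and only if some probability vector $\xi(s,u)$ satisfies
\begin{equation}\label{eq:general}
\begin{aligned}
&\sum_u\xi(s',u)=\sum_{s,u}p(s'\mid s,u)\,\xi(s,u)&&\forall s',\\
&\sum_{s,u}\omega_i(s)\,\xi(s,u)\le\varepsilon_i&&\forall i,\\
&\sum_{s,u}Y_j(u)\,\xi(s,u)\ge\lambda_j(1-\eta_j)&&\forall j.
\end{aligned}
\end{equation}
Each solution is attained by a causal finite-memory policy with a randomized initial memory.
\end{theorem}

The program is exponentially large, and an efficient general test is unlikely because age thresholds encode pinwheel scheduling, as is well known~\cite{li}. Take no events, $P=h_i=2$, $o_i=\varepsilon_i=0$, $A_i=2R_i+1$, and all other parameters of~\eqref{eq:window} and $B$ equal to one. Serving each flow $i$ in every $R_i$ consecutive periods meets the contracts. Conversely, $V_i=0$ for all $i$ yields arbitrarily long stretches with this property, and hence an infinite schedule. Deciding whether such a schedule exists is PSPACE-complete for binary $R_i$~\cite[Theorem~1.1]{fotakis}. We therefore turn to a single flow.

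\section{Joint Feasibility for Arbitrary Deadlines}

\subsection{Contact-Pair Regime and Reduction to Cycles}

The \emph{contact-pair regime} has one status flow, a calendar~\eqref{eq:window}, and
\begin{equation}\label{eq:regime}
\begin{gathered}
S\le\phi,\qquad \phi+w\le P,\qquad h\mid P,\\
C:=\min\{B,c_{\rm s}S,c_{\rm f}w\}\le\min\{c_{\rm s},c_{\rm f}\}.
\end{gathered}
\end{equation}
The last condition is automatic when $S=w=1$, and also holds for longer windows when $B\le\min\{c_{\rm s},c_{\rm f}\}$. Put
\begin{align*}
\bar D_j&=D_j-(\phi-S+1),\\
\bar A&=A-(\phi-S+1)-\bigl((S-1-o)\bmod h\bigr).
\end{align*}
We assume $\bar D_j,\bar A\ge1$, since otherwise every class-$j$ event misses or almost every slot is stale. The regime of~\cite{citir} is the case of one class with $S=w=\phi=1$, $h=P$, $o=0$, and $\bar D\le P$.

\begin{lemma}[Reduction to Cycles]\label{lem:pair}
Under~\eqref{eq:regime}, it suffices to consider policies that, in each period, collect at most $C$ packets in the last service slot and forward all of them in the first feeder slot. The only update they send is the newest one.
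\end{lemma}

From now on $t$ indexes periods, called \emph{cycles}. In cycle $t$ the policy chooses $X_t\in\{0,1\}$, where $X_t=1$ is a \emph{refresh}, and serves at most $C-X_t$ events. The \emph{lag} $\ell_t$ is the number of cycles since the latest refresh, with $\ell_t=0$ if $X_t=1$. Among the $P$ slots that start at the delivery time of cycle $t$, the stale fraction is
\[
\omega(\ell_t)=\min\{1,[\ell_t+1-\bar A/P]^+\}.
\]
Define
\begin{gather*}
R=\max\{1,\lfloor\bar A/P\rfloor\},\qquad\Phi=\omega(0),\\
\gamma_1=\omega(R)-\Phi,\qquad\gamma_2=1-\Phi.
\end{gather*}
Then $0<\gamma_1\le\gamma_2$, and $\omega(\ell)-\Phi$ equals $0$, $\gamma_1$, $\gamma_2$ for $\ell<R$, $\ell=R$, $\ell>R$, respectively. We cap the lag at $R+1$.

For a single class, put $K=\lceil\bar D/P\rceil$. An event generated $x\in[0,P)$ slots before the collection slot of cycle $t$ can use cycle $t+i$ exactly when $iP+x<\bar D$. Cycle $t$ thus receives two independent Poisson groups:
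\begin{itemize}
\item $N_t^-$ older events, of mean $\lambda(KP-\bar D)$, whose \emph{last cycle} is $t+K-2$;
\item $N_t^+$ younger events, of mean $\lambda(\bar D-(K-1)P)$, whose last cycle is $t+K-1$.
\end{itemize}
If $K=1$, the first group always misses and we set $N_t^-=0$. The event contract asks for $\lambda P(1-\eta)$ successes per cycle.

\subsection{Lossless Compression of the Backlog}

Before the arrivals of a cycle, the state is $s=(\ell,n)$. Here $n_j$ counts the waiting events whose last cycle is among the next $j$, and $Q=n_{K-1}$ is their total. The state is \emph{schedulable} if $n_j\le jC$ for all $j$. There are at least $(C+1)^{K-1}$ schedulable backlogs. Set
\[
J=\min\{3R+1,\lceil K/R\rceil\}\le3\sqrt K+1.
\]
Call a state \emph{simple} if
\begin{equation}\label{eq:simple}
n_j=\min\{Q,\;jC-|\sigma\cap[1,j]|\},\qquad1\le j<K,
\end{equation}
where $\sigma\subseteq\{1,\dots,K-1\}$ is a union of at most $J$ arithmetic progressions, each with difference $R$ or $R+1$. Thus $\sigma$ books cycles for refreshes, and the events are packed around it. There are at most $(R+2)CK^{2J+1}$ simple states.

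Fix a price $\mu>0$ and stop the arrivals after a given cycle. Let $\mathcal V(s)$ be the least expected value, starting from $s$, of
\begin{equation}\label{eq:cost}
\#\{\text{lost events}\}+\mu\sum_t\bigl(\omega(\ell_t)-\Phi\bigr).
\end{equation}

\begin{lemma}[Backlog Compression]\label{lem:compress}
Every schedulable state $s$ can be turned into a simple state $s'$, by discarding some number $k\ge0$ of its oldest events and moving last cycles earlier, so that $\mathcal V(s)=k+\mathcal V(s')$.
\end{lemma}

The reason is that room for an event can be made in three ways. The policy can stretch a gap between refreshes from $R$ to $R+1$, stretch it further, or discard another event. Deadlines are known at least $K-2$ cycles ahead. When this notice is long, all but $O(R)$ of the choices that the present backlog requires can be fixed at once, whatever arrives later. When it is short, few refreshes fit in it.

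\subsection{A Compact Exact Program}

Let $\mathbf N=(\min\{N^-,KC\},\min\{N^+,KC\})$. From a simple state $s$, the \emph{reduced policies} proceed as follows.
\begin{enumerate}
\item Examine the arrivals oldest first, admitting each one that leaves the backlog schedulable. Let $Q'$ be the resulting total.
\item Choose $X$, with $X=1$ if $Q'<C$, and serve the $Y=\min\{Q',C-X\}$ oldest events.
\item Move to a simple state $s'=(\ell',n')$ by discarding oldest events and moving last cycles earlier.
\end{enumerate}
Let $T^*$ be the value of the following program over the permitted tuples $(s,\mathbf N,X,s')$:
\begin{equation}\label{eq:compact}
\begin{aligned}
&\text{maximize }\textstyle\sum Y\xi\quad\text{over }\xi\ge0,\ \sum\xi=1,\text{ subject to}\\
&\sum_{X,s'}\xi(s,\mathbf N,X,s')=\Pr\{\mathbf N\}\sum_{\tilde s,\tilde{\mathbf N},X}\xi(\tilde s,\tilde{\mathbf N},X,s)\quad\forall s,\mathbf N,\\
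&\textstyle\sum\omega(\ell')\,\xi\le\varepsilon .
\end{aligned}
\end{equation}

\begin{theorem}[Exact Joint Feasibility for Arbitrary Deadlines]\label{thm:compact}
Assume~\eqref{eq:regime}, one event class, and $\bar A,\bar D\ge1$. Program~\eqref{eq:compact} has $O(RC^4K^{4J+4})$ variables and is solvable exactly when $\varepsilon\ge\Phi$. In that case $T^*$ is the largest long-run expected number of successes per cycle among all policies with $V\le\varepsilon$, and a stationary reduced policy attains it. The contracts are feasible if and only if
\[
\varepsilon\ge\Phi\qquad\text{and}\qquad\lambda P(1-\eta)\le T^*.
\]
\end{theorem}

For fixed $R$, the size is polynomial in the values of $C$ and $K$. For every $R$ it is $O(RC^4K^{12\sqrt K+8})$. When $K=1$, the simple states are just the lags, as in~\cite{citir}.

\subsection{Several Event Classes}

Now let there be any number of classes, with $\bar D_j\le P$. Put $\nu_j=\lambda_j\bar D_j$ and $r_j=\lambda_jP(1-\eta_j)$, and number the classes so that $r_j/\nu_j$ is nonincreasing. With $N^k$ Poisson of mean $\nu_1+\dots+\nu_k$, define
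\[
p_k=\Pr\{N^k\ge C\},\qquad\beta_k=\E\min\{N^k,C\}-\sum_{j\le k}r_j.
\]

\begin{theorem}[Many Classes with Short Deadlines]\label{thm:classes}
Assume~\eqref{eq:regime}, $\bar A\ge1$, and $1\le\bar D_j\le P$ for all $j$. The contracts are feasible if and only if there are numbers $0\le\bar z_s\le z_s$, for $0\le s\le R+1$, with
\begin{equation}\label{eq:classes}
\begin{gathered}
\textstyle\sum_sz_s=1,\qquad\sum_s\omega(s)z_s\le\varepsilon,\\
z_{s+1}=\bar z_s\ \ (s<R),\qquad z_{R+1}=\bar z_R+\bar z_{R+1},\\
\textstyle\sum_s[p_kz_s-\bar z_s]^+\le\beta_k\qquad(1\le k\le|\mathcal J|).
\end{gathered}
\end{equation}
\end{theorem}

One auxiliary variable per bracket makes this a linear program with $O(R|\mathcal J|)$ variables.

\subsection{Explicit Characterizations}

\begin{corollary}[Closed Form for One Class]\label{cor:closed}
In Theorem~\ref{thm:classes} with one class, write $p=p_1$, $\beta=\beta_1$, and $T_m=[p^m-\beta\sum_{s<m}p^s]^+$. The contracts are feasible if and only if $\beta\ge0$ and
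\[
\varepsilon\ge\Phi+\gamma_1T_R+(\gamma_2-\gamma_1)T_{R+1}.
\]
\end{corollary}

This solves the program of~\cite{citir} for all $A$ and $\varepsilon$. Closed forms are given there for $A\le P+1$ and for $\varepsilon=0$.

For long deadlines, the tightest freshness contract needs no optimization. Put $\kappa=RC-1$ and $\Theta_j=j\kappa+R-1$, and consider this chain on $\{0,\dots,\Theta_{K-1}\}$:
\begin{equation}\label{eq:chain}
\begin{aligned}
W'&=W_t+R\min\{N_t^-,\lfloor(\Theta_{K-1}-W_t)/R\rfloor\},\\
W''&=W'+R\min\{N_t^+,\lfloor(\Theta_K-W')/R\rfloor\},\\
W_{t+1}&=[W''-\kappa]^+.
\end{aligned}
\end{equation}

\begin{proposition}[Tightest Freshness Contract]\label{prop:tight}
In Theorem~\ref{thm:compact} with $\varepsilon=\Phi$, the value $T^*$ is the stationary mean of $(W''-W_t)/R$.
\end{proposition}

\section{Numerical Results and Deployment Implications}

The reference deployment of~\cite{citir} has $P=h=10$, $o=0$, $S=w=\phi=1$, $C=2$, $\lambda=0.1$, $A=D=11$, $\varepsilon=0$, and $\eta=0.2$. It is infeasible. The remedies examined there are more capacity and a weaker freshness contract.

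Proposition~\ref{prop:tight} evaluates a third remedy, a longer deadline. Here $R=\kappa=1$ and one event is offered per cycle on average. The least miss fraction is therefore $e^{-1}$ times the stationary probability of $W_t=0$. Solving~\eqref{eq:chain}, which has at most three states, gives:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$D$&11&21&22&23&31\\
\midrule
Least $M$&0.3679&0.2141&0.2055&0.1974&0.1500\\
\bottomrule
\end{tabular}
\end{center}
The original hardware and freshness contract thus suffice exactly when $D\ge23$. If $D=11$ is kept, Corollary~\ref{cor:closed} gives the least workable tolerance. It is $e^{-1}-0.2\approx0.168$ for $A=11$, and half of that for $A=16$.

\section{Conclusion}

Joint feasibility has an exact finite description for every periodic two-hop calendar with periodic status flows and Poisson events. For one flow and one class in the contact-pair regime, the exponentially many deadline profiles can be replaced by bookings made of at most $3R+1$ arithmetic progressions.

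Theorems~\ref{thm:compact} and~\ref{thm:classes} need a single flow and condition~\eqref{eq:regime}. We do not know whether the exponent in Theorem~\ref{thm:compact} must grow with $R$, or whether a similar compression holds for several classes with long deadlines.

\appendices
\section{Proofs for the Finite-State Reductions}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{IEEEproof}
\emph{Necessity.} Fix a policy and gather its randomization in one seed. By induction, the satellite's actions through slot $t$ are functions of the seed and of the events generated by the latest service slot.

Read $(s(t),u(t))$ off the trajectory. In doing so, ignore packets that are not live, and count packets discarded at a source as uncollected. Then $u(t)$ is permitted in $s(t)$, and the cohorts added at $t+1$ are independent of $(s(t),u(t))$. After a finite start-up, transitions therefore follow $p$.

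Let $\xi$ be a limit point of $T^{-1}\sum_{t<T}\Pr\{(s(t),u(t))=\cdot\}$. The balance equations hold for these averages up to $O(1/T)$, so they hold for $\xi$. Counting successes by delivery time instead of generation time changes their expected number by $O(1)$. The contracts now give the inequalities in~\eqref{eq:general}.

\emph{Sufficiency.} Let the sources discard nothing. The satellite runs a virtual system whose state and action at time $-1$ are drawn from $\xi$, conditioned on the phase $L-1$. Later actions are drawn with probability proportional to $\xi(s,\cdot)$. Cohorts with negative generation times are fictitious and are sampled by the satellite. All other cohorts are the real ones, which it sees when they enter the state.

The satellite performs the virtual actions on the real packets only, and this respects all capacities. By the balance equations, the phase is uniform under $\xi$, and $(s(t),u(t))$ has the law of $\xi$ conditioned on the phase of $t$. Once $t$ exceeds all $A_i$ and $D_j$, the real and virtual clipped ages and deliveries coincide. Their time averages are the sums in~\eqref{eq:general}.
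\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:pair}}

\begin{IEEEproof}
Simulate the given policy while the real sources discard nothing. Events that expire before any service slot are independent of the others and can be simulated as part of the seed.

Suppose that $C=\min\{B,c_{\rm f}w\}$. The windows are disjoint, so at most $C$ packets are forwarded in a feeder window. Given the seed, they are determined by the last preceding service slot. Collect them in that slot and forward them in the first feeder slot.

Otherwise $C=c_{\rm s}S\le c_{\rm s}$, so $S=1$. Forward everything that the policy collects in the first feeder slot that follows.

Both constructions fit the capacities and delay no delivery. Finally, replace the updates of a batch by the newest update. It has not been sent before, because $h\mid P$.
\end{IEEEproof}

\section{Proofs for Arbitrary Deadlines}

Fix $\mu$ and the horizon, and put $c_1=\mu\gamma_1$ and $c_2=\mu\gamma_2$. The current cycle is cycle~1 and the current lag is $\ell_0$. Write $a_t=\min\{\ell_{t-1},R-1\}$ and $a=a_1$. Older events never have later last cycles than younger ones.

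\subsection{Handling the Events}

\begin{lemma}\label{lem:events}
For every refresh sequence, the following rules minimize the losses on each sample path. Admit an arrival exactly when the backlog stays schedulable. Serve the oldest events. If the remainder is not schedulable, discard its oldest event.
\end{lemma}

\begin{IEEEproof}
Regard each refresh as a job confined to its cycle. The sets of jobs that can be scheduled with $C$ places per cycle form a transversal matroid. The refreshes are independent in it, so the largest number of successes is the total rank minus the number of refreshes. A rejected arrival is spanned by the waiting events, and deleting it preserves the rank.

If a younger event is served now while an older one is not, they can exchange roles. A spare place can always be filled. If the backlog is not schedulable, every schedule loses some waiting event, and that event can take the place of the oldest one.
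\end{IEEEproof}

Call a cycle \emph{free} if fewer than $C$ events wait after admission, and \emph{busy} otherwise. Refreshing in a free cycle is optimal, since it displaces nothing. In a busy cycle the $C$ oldest events leave, with one exception: a refresh that forces no discard removes only $C-1$. We call that refresh \emph{charged}, and a refresh that forces a discard \emph{paid}.

The \emph{standard policy} is the optimal policy, found by backward induction, that follows Lemma~\ref{lem:events}, refreshes in every free cycle, and refreshes in a busy cycle only if omission is suboptimal.

We also start from states just after admission. In that case last cycles run up to $K$ and cycle~1 has no further arrivals. For either kind of state, extend $n_j$ by $Q$ for large $j$. Define the \emph{slack} $u_j=jC-n_j$ and the \emph{level}
\begin{equation}\label{eq:level}
\begin{aligned}
d_j&=Rn_j+a-j\kappa-(R-1)\\
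&=a+j+1-R(u_j+1),
\end{aligned}
\end{equation}
and let $d^*=\max_{j\ge1}d_j$. A positive level implies $n_j\ge C$.

\subsection{A Workload Description}

Let $N_t$ be the number of arrivals in cycle $t$. Let $\Lambda_t$ count the events, initial or arrived by cycle $t$, whose last cycle exceeds $t$. Put $W_1=RQ+a$ and $e_0=\ind\{\ell_0\ge R\}$.

A \emph{control} causally chooses integer losses $\delta_t\ge0$, deferrals $e_t\in\{0,1\}$, and integer filler $f_t\ge0$ such that
\begin{equation}\label{eq:work}
\begin{gathered}
W_{t+1}=W_t+RN_t-\kappa-R\delta_t-e_t+f_t,\\
0\le W_{t+1}\le R\Lambda_t+R-1,\\
e_t=1\ \Longrightarrow\ W_t\equiv-1\pmod R.
\end{gathered}
\end{equation}
Its cost is $\sum_t[\delta_t+c_1e_t+(c_2-c_1)e_{t-1}e_t]$.

\begin{lemma}\label{lem:work}
Every policy induces a control of the same cost. Every control has a \emph{realization}, a policy whose losses and indicators $\ind\{\ell_t\ge R\}$ are at most $\delta_t$ and $e_t$ in each cycle.
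\end{lemma}

\begin{IEEEproof}
Given a policy with backlog $Q_t$ and losses $\delta_t$, take $W_t=RQ_t+a_t$ and $e_t=\ind\{\ell_t\ge R\}$. We have
\begin{align*}
Q_{t+1}&\ge Q_t+N_t-\delta_t-C+X_t,\\
a_{t+1}&\ge a_t+1-RX_t-e_t,
\end{align*}
so $f_t\ge0$. Also $Q_{t+1}\le\Lambda_t$, and the cost is~\eqref{eq:cost}.

Given a control, we build a policy with $W'_t:=RQ'_t+a'_t\le W_t$. It admits all arrivals and discards the $\delta_t$ oldest events, or all if there are fewer. If fewer than $C$ remain, it serves them and refreshes, so $W'_{t+1}=0$.

Otherwise let $e'_t=e_t\ind\{W'_t=W_t\}$. Refresh exactly when $a'_t=R-1$ and $e'_t=0$, and serve the oldest events. Then
\[
W'_{t+1}=W'_t+RN_t-\kappa-R\delta_t-e'_t\le W_{t+1}.
\]
The backlog always consists of the newest events, and there are at most $\Lambda_t$ of them. Hence none is overdue.
\end{IEEEproof}

\subsection{Deferring and Discarding Early}

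\begin{lemma}\label{lem:exchange}
The following hold in schedulable states.
\begin{enumerate}
\item[(a)] In a busy cycle with $\ell_0<R-1$, the standard policy does not refresh.
\item[(b)] Let $K>R^2$, $c_1\ge1/R$, and $d^*\ge1$. Before the arrivals, it is optimal to discard the $\lfloor(d^*-1)/R\rfloor$ oldest events.
\item[(c)] Let $K>R^2$ and $c_1<1/R$. Suppose that after admission $\ell_0=R-1$, $d^*\ge1$, and $d_j\le[d^*-R]^+$ for all $j<R^2$. Then the standard policy does not refresh.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $(\delta,e,f)$ be the control of the standard policy.

\emph{(a)} Start after admission and suppose that it refreshes, so $W_2=R(Q-C+1-\delta_1)$. Use no losses, deferral, or filler in cycle~1 instead. This gives $W'_2=R(Q-C)+a+1$, which obeys~\eqref{eq:work} because $\Lambda_1\ge Q-C$. Moreover $W'_2-R\delta_1\le W_2-1$. In cycle~2, losses $\delta_1+\delta_2$, no deferral, and suitable filler therefore reach $W_3$. Copy the control from then on. The cost does not rise and the realization omits the first refresh, a contradiction.

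\emph{Preparation for (b) and (c).} By (a), $f_t>0$ only in free cycles, where $W_{t+1}=0$. Let $b_t$, $\rho_t$, $\chi_t$ be the sums of $\delta_s$, $e_s$, $e_{s-1}e_s$ over $1\le s\le t$, and put $y_t=Rb_t+\rho_t$. In terms of final values, the cost of any control equals both
\begin{align}
&y/R+(c_1-1/R)\rho+(c_2-c_1)\chi,\label{eq:costb}\\
&c_1y+(1-Rc_1)b+(c_2-c_1)\chi.\label{eq:costc}
\end{align}

Put $\theta_t=W_{t+1}+y_t$. For another control with the same filler, the bounds in~\eqref{eq:work} read $\Gamma_t\le y'_t\le\theta_t$, where
\[
\Gamma_t=RE_t+a-t\kappa-(R-1)+\sum_{s\le t}f_s
\]
and $E_t$ counts all events with last cycle at most $t$.

For $s\le t$, define $\Gamma_t^s$ by the same formula, using only the arrivals and filler up to cycle $s$. Then $\Gamma_t^s\le\min\{\Gamma_t,\theta_s-R+1\}$. Hence
\[
U_s=\max\Bigl\{y_s,\ \max_{t\ge s}\Gamma_t^s\Bigr\}
\]
is known in cycle $s$ and satisfies $U_s\le\min\{\theta_s,y_\infty\}$. It is nondecreasing because $\Gamma_s^s\le y_s$, and $U_1\ge d^*$.

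A \emph{tracker} uses the filler $f$, and we mark its quantities by hats. It starts with $\hat y_0=0$ and $\hat e_0=e_0$. Cycle $s$ is \emph{open} if $\theta_{s-1}-\hat y_{s-1}\equiv-1\pmod R$ and $\hat y_{s-1}<U_s$. The tracker defers only in open cycles. It then takes as many losses as $\hat y_s\le U_s$ allows, so
\[
U_s-R<\hat y_s\le U_s.
\]
It is a valid control unless $\hat y_t<\Gamma_t$ for some $t$.

Suppose that this happens, and put $s_0=\max\{1,t-K+2\}$. All events counted in $E_t$ have arrived by cycle $s_0$. There is no filler in $[s_0,t]$: if $s$ were the last such cycle, then $U_s=y_s=\theta_s$ and $\Gamma_t=\Gamma_t^s\le U_s-R+1\le\hat y_s$. Consequently
\begin{equation}\label{eq:behind}
\hat y_{s-1}<\Gamma_t=\Gamma_t^s\le U_s\qquad(s_0\le s\le t).
\end{equation}
One of two alternatives now holds:
\begin{enumerate}
\item[(A)] $s_0=1$ and $t<R^2$;
\item[(B)] some open $s\in(s_0,t]$ has $\hat e_{s-1}=\hat e_s=0$.
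\end{enumerate}
Indeed, if (A) fails, then $t-s_0\ge R^2-1$ because $K>R^2$. Since $\hat y_{s_0}>\Gamma_t-R$, we have $R\ge2$, and the tracker defers at most $R-2$ times in $(s_0,t]$. So one of $R-1$ disjoint blocks of $R+1$ cycles has no deferral. In that block the tracker's workload advances by one modulo $R$ per cycle. By~\eqref{eq:behind}, one of its last $R$ cycles is open, which is (B).

\emph{(b)} Let the tracker defer in an open cycle $s$ exactly when $\hat\rho_{s-1}<\rho_s$ and $\hat e_{s-1}\le e_{s-1}e_s$. Then $\hat\rho\le\rho$ and $\hat\chi\le\chi$ at all times. Say that it is \emph{in step} at $s$ if $\hat\rho_s=\rho_s$ and $\hat e_s\le e_s$.

Suppose that $\hat y_t<\Gamma_t$. Under (A) the tracker is in step at $0=s_0-1$, and under (B) it is in step at $s$. While it is in step, its workload has the same residue as $W$. By~\eqref{eq:behind}, it then defers exactly when the standard policy does, so it stays in step through $t$. Thus $\hat y_t\equiv y_t\pmod R$. As $y_t\le U_t$, we get $\hat y_t\ge y_t\ge\Gamma_t$, a contradiction.

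The tracker is therefore valid, and it is optimal by~\eqref{eq:costb}. It has $\hat\delta_1\ge\lfloor(d^*-1)/R\rfloor$. Since $d^*\le RQ$, its realization discards the stated events in cycle~1.

\emph{(c)} Suppose that the standard policy refreshes, so $e_1=0$. Let the tracker defer in every open cycle $s$ with $\hat e_{s-1}=0$. It defers in cycle~1, it has $\hat\chi=0$, and (B) is impossible. Under (A), we would have $\Gamma_t=d_t\le[d^*-R]^+\le\hat y_1$. So the tracker is valid.

Keep its deferrals but postpone its losses, using the cumulative numbers
\[
b'_s=\max_{t\le s}\bigl[\lceil(\Gamma_t-\hat\rho_t)/R\rceil\bigr]^+\le\hat b_s.
\]
This is still a valid control. As long as $\hat\rho$ has stayed above $\rho$, we also have $b'_s\le b_s$. In the first cycle $s\ge2$ with $\rho_s=\hat\rho_s$, if there is one, set $b'_s=b_s$ and copy the standard control afterwards. In that cycle $\hat e_s=0$.

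Whether or not such a cycle exists, $y'_\infty\le y_\infty$, $b'_\infty\le b_\infty$, and $\chi'_\infty\le\chi_\infty$. By~\eqref{eq:costc}, the new control is optimal. Since $\Gamma_1=d_1\le1$, we have $b'_1=0$. Its realization thus omits the first refresh, a contradiction.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:compress}}

\begin{IEEEproof}
The inequality $\mathcal V(s)\le k+\mathcal V(s')$ always holds. If $K>R^2$, $c_1\ge1/R$, and $d^*>R$, first apply Lemma~\ref{lem:exchange}(b), which leaves $d^*\le R$. No other discards are needed.

\emph{Step 1: earliest charged refreshes.} Run the standard policy until its first free cycle. Let $x_t$ count its charged refreshes through cycle $t$. Let $\zeta_t$ be its number of deferrals plus $R$ times its number of paid refreshes. By Lemma~\ref{lem:exchange}(a), in this busy stretch
\begin{equation}\label{eq:lag}
a_{t+1}=a+t-Rx_t-\zeta_t.
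\end{equation}
In particular, a cycle $t$ with $a_t=R-1$, and so every busy refresh, satisfies
\begin{equation}\label{eq:time}
t=R(x_{t-1}+1)-a+\zeta_{t-1}.
\end{equation}
At most $u_j$ charged refreshes occur by cycle $j$. So $\zeta_j\ge d_j$ whenever cycles $1,\dots,j$ are busy. Define
\[
H_i=\max\bigl(\{0\}\cup\{d_j:u_j<i\}\bigr),\qquad\tau_i=Ri-a+H_i.
\]
The $i$th charged refresh, in cycle $t_i$, comes after every $j$ with $u_j<i$. Hence $\zeta_{t_i-1}\ge H_i$ and $t_i\ge\tau_i$.

It suffices to find $\sigma_i\ge\tau_i$ with three properties. Consecutive terms differ by at least $R$. The terms below $K$ form at most $3R+1$ progressions of the allowed kind. Some optimal policy makes its $i$th charged refresh of the stretch no earlier than $\sigma_i$, and removes the $C$ oldest events in every other cycle of the stretch.

Indeed, \eqref{eq:level} gives $\sigma_{u_j+1}>j$, so~\eqref{eq:simple} only moves last cycles earlier. That policy meets the new last cycles, so $\mathcal V$ is unchanged. The spacing leaves at most $\lceil K/R\rceil$ terms below $K$, so $J$ progressions suffice.

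If $K\le R^2$, take $\sigma=\tau$, which has at most $R$ terms below $K$. If $d^*\le R$, take $\sigma=\tau$ again, as $H_i$ has at most $R+1$ values. There remains the case $K>R^2$, $c_1<1/R$, $d^*>R$.

Let $i^*$ be the first index with $H_i>d^*-R$, and put $I=i^*-R$. The terms $\tau_i$ with $i>I$ form at most $2R-1$ progressions, since $H_i$ has at most $R$ values from $i^*$ on. We keep $\sigma_i=\tau_i$ for these, and are done if $I\le0$. Otherwise put $H=H_I\le d^*-R$.

\emph{Step 2: long gaps while $\zeta<H$.} Let $j^*\le K-1$ be the first cycle with $d_{j^*}>d^*-R$. Then $u_{j^*}+1\ge i^*$, and~\eqref{eq:level} gives
\begin{equation}\label{eq:far}
j^*\ge R(u_{j^*}+1)-a+H\ge\tau_I+R^2.
\end{equation}

Suppose that the cycles before $t$ are busy. Of the initial events due by cycle $j\ge t$, exactly $[n_j-(t-1)C+x_{t-1}]^+$ remain. By~\eqref{eq:lag}, the level of cycle $j$ after admission in cycle $t$ is at least $d_j-\zeta_{t-1}$. For $j\le K-2$ no new arrival is due by $j$, and that level is at most $[d_j-\zeta_{t-1}]^+$.

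If $\zeta_{t-1}<d^*$, then every cycle of level $d^*$ is still ahead, so cycle $t$ is busy. If moreover $\zeta_{t-1}<H$ and $\ell_{t-1}=R-1$, then $x_{t-1}<I$. Now \eqref{eq:time} and~\eqref{eq:far} give $t<j^*-R^2$, and Lemma~\ref{lem:exchange}(c) forbids a refresh. Together with part (a), this proves:
\begin{quote}
$(*)$ A refresh with $\zeta_{t-1}<H$ comes at least $R+1$ cycles after the preceding one.
\end{quote}

\emph{Step 3: postponing charged refreshes.} Define
\begin{align*}
q_i&=\max\{1,R+1-\ell_0\}+(i-1)(R+1),\\
m&=\max_{i\le I}\bigl[\lfloor(\tau_i-q_i)/(R+1)\rfloor\bigr]^+.
\end{align*}
If $m=0$, keep the standard policy. Otherwise let $i_0\le I$ attain the maximum. Then $q_{m+i_0}\le\tau_{i_0}$, and so
\begin{equation}\label{eq:cap}
q_{m+i}\le Ri-a+H\qquad(i\le i_0).
\end{equation}

Let $t^*$ be the first cycle $t$ in which the standard policy refreshes and $t\ge q_{m+x_{t-1}+1}$. We claim that each earlier refresh is busy and has $\zeta_{t-1}<H$ and $x_t<i_0$. Inductively, $x=x_{t-1}<i_0$, so $t<R(x+1)-a+H$ by~\eqref{eq:cap}. The first free cycle has $\zeta_{t-1}\ge d^*\ge H+R$, and by~\eqref{eq:lag} it cannot come this early. So the refresh is busy, and \eqref{eq:time} gives $\zeta_{t-1}<H$. It is not the $i_0$th charged refresh, since $t_{i_0}\ge q_{m+i_0}$. This proves the claim.

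Let $\bar m$ be the number of paid refreshes before $t^*$. If the last of them follows $x$ charged ones, then by $(*)$ it lies in $[q_{\bar m+x},q_{m+x+1})$. Hence $\bar m\le m$.

Put $v=(R+1)c_2-c_1$. Modify the policy before $t^*$, keeping its admissions:
\begin{itemize}
\item Omit all paid refreshes. If $v>1$, make paid refreshes in cycles $q_1,\dots,q_m$ instead.
\item Move the $i$th charged refresh from $t_i$ to $q_{m+i}$.
\end{itemize}
This is causal because $t_i<q_{m+i}$. All gaps up to $t^*$ are now at least $R+1$. The new policy has $x'_t\le x_t$ charged refreshes through cycle $t$, and removes the $tC-x'_t$ oldest events by then. It therefore violates no deadline.

We check that it does not run out of events. This is clear if $x'_t=x_t$. If $x'_t<x_t$, then $t<q_{m+x'_t+1}$ and $x'_t<i_0\le u_{j^*}$. By \eqref{eq:far} and~\eqref{eq:cap}, $j^*-t\ge u_{j^*}-x'_t>0$. Therefore $Q\ge j^*C-u_{j^*}\ge tC-x'_t$.

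At $t^*$ both policies have the same backlog and both refresh, so they can agree from then on. A gap of $g$ cycles has stale cost at least $c_2g-v$, with equality for $g\ge R+1$. The new policy makes $m'=m\ind\{v>1\}$ paid refreshes before $t^*$. Measuring gaps from the refresh in cycle $-\ell_0$, the cost changes by at most $(1-v)(m'-\bar m)\le0$. The new policy is thus optimal.

\emph{Step 4: the booking.} For $i\le I$, set
\begin{align*}
\tilde\sigma_i&=q_i+\max\Bigl\{m(R+1),\ \max_{k\le i}(\tau_k-q_k)\Bigr\},\\
\sigma_i&=\min\{\tilde\sigma_i,\ Ri-a+H\}.
\end{align*}
Then $\sigma_i\ge\tau_i$ and $\sigma_I=\tau_I$, and consecutive terms differ by at least $R$.

A moved refresh occurs at $q_{m+i}=\tilde\sigma_i$, since $\tau_k\le t_k<q_{m+k}$ for $k\le i$. Consider an unmoved one with $t_i<Ri-a+H$. By~\eqref{eq:time} it has $\zeta_{t_i-1}<H$, so $(*)$ applies to all refreshes up to it. This gives $t_i-q_i\ge t_k-q_k\ge\tau_k-q_k$ for $k\le i$. Counting from $t^*$, or from the start if $m=0$, it also gives $t_i\ge q_{m+i}$. Hence $t_i\ge\tilde\sigma_i$. The policy thus respects $\sigma$.

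By the choice of $m$, the nondecreasing sequence $\tilde\sigma_i-q_i$ has at most $R+1$ values. So $\tilde\sigma$ consists of at most $R+1$ progressions with difference $R+1$. The minimum defining $\sigma_i$ switches at most once, to a progression with difference $R$. With the terms $i>I$, the total is at most $3R+1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:compact}}

\begin{IEEEproof}
There are $O(RCK^{2J+1})$ choices of $s$ and $O(K^2C^2)$ of $\mathbf N$. There are $O(CK^{2J+1})$ choices of $(X,s')$, since $X$ determines $\ell'$. This gives the size. We always have $\omega\ge\Phi$, and refreshing in every cycle attains $\Phi$. So the program is solvable exactly when $\varepsilon\ge\Phi$.

Given an optimal $\xi$, choose $(X,s')$ with probability proportional to $\xi(s,\mathbf N,\cdot,\cdot)$, and arbitrarily where this vanishes. From any state, $K$ cycles without arrivals lead to the empty state with lag zero. The chain therefore has a unique invariant law, which is given by $\xi$. The policy attains $T^*$ with $V\le\varepsilon$.

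For the converse, let $g(\mu)$ be the maximum of $\sum(Y-\mu\omega(\ell'))\xi$ under the constraints of~\eqref{eq:compact} other than the last. Put $\nu=\E(N^-+N^+)$. Start empty and stop the arrivals after $n$ cycles.

By Lemmas~\ref{lem:events} and~\ref{lem:compress} and backward induction, some reduced policy minimizes~\eqref{eq:cost}. As $n\to\infty$, the limit points of its expected state-action frequencies satisfy the balance equations. The optimal cost is therefore at least
\[
n(\nu-g(\mu)-\mu\Phi)-o(n).
\]

Now take any policy with $V\le\varepsilon$ and lower long-run success rate $T$ per cycle. Apply Lemma~\ref{lem:pair}, run the result for $n$ cycles, and refresh in every cycle afterwards. The cost is at most
\[
n(\nu-T+\mu\varepsilon-\mu\Phi)+o(n).
\]
Hence $T\le g(\mu)+\mu\varepsilon$ for every $\mu>0$. By linear programming duality and continuity of $g$ at zero, the infimum of the right side is $T^*$.
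\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{IEEEproof}
State zero is reachable from every state, so the stationary law is unique. Treat the arrivals that~\eqref{eq:chain} rejects as losses. An event admitted with $j$ usable cycles leaves a workload of at most $\Theta_j$. Apart from later admissions, at most $R-1$ of it remains after these $j$ cycles. So~\eqref{eq:chain} is a control without deferrals. By Lemma~\ref{lem:work}, it is realized with $V=\Phi$ and no further losses.

For the converse, split the cycles into runs, starting a new run whenever $W_t=0$. Consider a run that starts in cycle $s$ and contains a rejection. Let its last rejected event have last cycle $s+j-1$. Before that event, the run has admitted at least
\[
\lfloor\Theta_j/R\rfloor=jC-\lfloor j/R\rfloor
\]
events. The events of the run, up to and including the rejected one, can be served only in $[s,s+j-1]$.

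A policy with $\ell_t\ge R$ in $k$ of these cycles refreshes there at least $\lfloor j/R\rfloor-k$ times. Among those events, it therefore loses at least the number rejected in the run, minus $k$. Different runs involve different events, and each cycle lies in at most $K$ of the intervals. Finally, $V=\Phi$ and $\gamma_1>0$ imply that the expected number of cycles $t\le n$ with $\ell_t\ge R$ is $o(n)$.
\end{IEEEproof}

\section{Proofs for Short Deadlines}

\subsection{Proof of Theorem~\ref{thm:classes}}

\begin{IEEEproof}
\emph{Necessity.} After Lemma~\ref{lem:pair}, each cycle has independent Poisson$(\nu_j)$ numbers of eligible events, and none can wait. Along a common subsequence, let $z_s$ be the limiting frequency of $\ell_{t-1}=s$, and let $\bar z_s$ be that of $\ell_{t-1}=s$ with $X_t=0$. The first two lines of~\eqref{eq:classes} follow.

The count $N^k$ is independent of $\ell_{t-1}$. So cycles with lag $s$, $N^k\ge C$, and a refresh have frequency at least $[p_kz_s-\bar z_s]^+$. Each of them costs the first $k$ classes one of their $\min\{N^k,C\}$ possible successes. This gives the last line.

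\emph{Sufficiency.} Take a unit-rate Poisson process on an interval cut into consecutive zones of lengths $\nu_1,\nu_2,\dots$. The events that the first $k$ zones hold at least $C$ points are nested. Using the zone counts and extra randomness, we can thus define a uniform variable $U$ for which the $k$th of these events is $\{U\le p_k\}$.

At lag $s$, omit the refresh exactly when $U\le\bar z_s/z_s$. Serve points zone by zone, in random order within a zone. Draw a virtual initial lag from $z$, which is invariant. The real and virtual capped lags agree after $R+1$ cycles, so $V\le\varepsilon$.

Let $F(x)$ be the mean number of served points in $[0,x]$ per cycle. It is linear on each zone, and~\eqref{eq:classes} gives $F(\sum_{j\le k}\nu_j)\ge\sum_{j\le k}r_j$. Since $r_j/\nu_j$ is nonincreasing, it follows that
\[
F\Bigl(\sum_{j\in\mathcal A}\nu_j\Bigr)\ge\sum_{j\in\mathcal A}r_j\qquad\text{for every }\mathcal A\subseteq\mathcal J.
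\]

For any order of the classes, lay out intervals of lengths $\nu_j$ in that order. Place each event uniformly in the interval of its class. This produces the same Poisson process. The rule above then meets the freshness contract and gives each initial segment $\mathcal A$ of the order at least $\sum_{j\in\mathcal A}r_j$ successes per cycle.

Given nonnegative class weights, order the classes by decreasing weight. Summation by parts shows that the weighted success rate is at least the weighted sum of the $r_j$. By the separating hyperplane theorem, some mixture of these finitely many policies meets every $r_j$.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:closed}}

\begin{IEEEproof}
A solution of~\eqref{eq:classes} has $\beta\ge0$. Its tails $Z_m=\sum_{s\ge m}z_s$ satisfy
\[
Z_m=\sum_{s\ge m-1}\bar z_s\ge pZ_{m-1}-\beta\qquad(1\le m\le R+1).
\]
Also $T_0=1$ and $T_m=[pT_{m-1}-\beta]^+$, so $Z_m\ge T_m$. The stale fraction is $\Phi+\gamma_1Z_R+(\gamma_2-\gamma_1)Z_{R+1}$, which proves necessity.

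Conversely, put $z_s=T_s-T_{s+1}$ and $\bar z_s=T_{s+1}-T_{s+2}$ for $s\le R$. Put $z_{R+1}=T_{R+1}$ and $\bar z_{R+1}=T_{R+2}$. The map $x\mapsto[px-\beta]^+$ is nondecreasing and $p$-Lipschitz, and it fixes zero. Hence $0\le\bar z_s\le pz_s$, and $\sum_s(pz_s-\bar z_s)=p-T_1\le\beta$. These numbers satisfy~\eqref{eq:classes} with $Z_m=T_m$.
\end{IEEEproof}

\end{document}
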